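# When Wasserstein Distributionally Robust Optimization and Regularization Make the Same Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For balls of order $p>1$, Wasserstein distributionally robust optimization (DRO) is known to have a norm-regularized objective only for a few losses, and the hinge loss is not among them. We ask instead when the two methods return the same *classifier* or the same *regression slope*, and we answer this for every order $p\in(1,\infty]$ and every norm. Let $q$ be the conjugate exponent of $p$. For a convex loss $\ell$, robust classifiers always lie on the regularization path if and only if $|\ell'(u)|^q$ is a linear combination of $1$, $\ell(u)$ and $u\ell'(u)$. The monotone solutions are the hinge loss and the conjugates of the Sharma–Taneja–Mittal entropies. In particular, the Wasserstein support vector machine of any order is an ordinary support vector machine. For every loss that fails the test, including the logistic loss, there is a sample with four distinct points on which no shrinkage penalty reproduces the robust classifier, even one chosen after seeing the data. In regression the test has $\ell'(u)$ in place of $u\ell'(u)$. When it fails, DRO can return a nonzero slope although the empirical risk is minimized at zero.

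**Key-words:** distributionally robust optimization, Wasserstein metrics, regularization paths, support vector machines, self-similarity

## 1 Introduction

Linear predictors are often trained by solving one of the two problems

$$\inf_{\beta}\ \sup_{F\in\mathcal B_p(F_0,\varepsilon)}\mathbb E^F[\ell(\beta^\top Z)]\qquad\text{and}\qquad \inf_{\beta}\ \big\{\mathbb E^{F_0}[\ell(\beta^\top Z)]+\lambda\|\beta\|_*\big\}.\tag{1}$$

Here $\ell$ is a convex loss, $\mathcal B_p(F_0,\varepsilon)$ is a type-$p$ Wasserstein ball, and $\|\cdot\|_*$ is the dual of the transport norm. For $p=1$ and a Lipschitz loss, the problems coincide (Shafieezadeh-Abadeh et al. (2019)). For $p>1$, Wu, Li and Mao (2022, Theorems 5–7) determine when a regularization identity holds over all feasible sets. An additive penalty requires a linear or absolute-value loss. A penalty added to the $p$th root of the risk requires the $p$th power of one of four piecewise linear functions.

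These impossibility theorems compare objective values, whereas a user of (1) receives a decision. A classifier does not change when its weights are rescaled, and a regression slope does not change when the intercept is moved. Two problems with different objectives may therefore produce the same decisions as $\varepsilon$ and $\lambda$ vary. For which losses does this happen?

We show that the answer is a differential equation for the loss:

$$|\ell'(u)|^q=A\ell(u)+Bu\,\ell'(u)+C\qquad\text{in classification,}\tag{2}$$

$$|\ell'(u)|^q=A\ell(u)+D\,\ell'(u)+C\qquad\text{in regression.}\tag{3}$$

The losses of Wu et al. (2022) are solutions with $B=D=0$. The extra terms admit further losses, among them the hinge loss at every order and a form of distance-weighted discrimination. For all solutions we give an explicit conversion between $\lambda$ and $\varepsilon$.

For every other loss we prove a stronger impossibility than was known. The robust decision can lie outside the solution paths of ridge, lasso, and all other penalties that are monotone in the magnitudes of the coefficients.

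### Related work

*From the perspective of exact equivalence.* Blanchet et al. (2019) treat the square loss at $p=2$, and Chu et al. (2024) give general sufficient conditions for an identity of objectives. The work closest to ours is Zhang, Mao and Wang (2026). They observe that a free intercept restores an additive penalty for the check loss, and prove that no other loss has an additive penalty after the intercept is optimized. Our regression theorem contains their identity, and its necessity part assumes no identity of objectives at all. Stefansson et al. (2026) study the square loss for $2\le p\le\infty$. First-order equivalences hold much more widely (Bartl et al. (2021), Gao et al. (2024)).

*From the perspective of technique.* We use Wasserstein duality (Blanchet and Murthy (2019), Gao and Kleywegt (2023)) and the one-dimensional envelopes to which it leads for linear predictors (Blanchet et al. (2022), Shafiee et al. (2023)). These envelopes are given by the Hopf–Lax formula (Evans (2010)). Ho-Nguyen and Wright (2023) absorb a dual multiplier into the scale of a classifier, for the zero-one loss at $p=1$. The link between pointwise robust support vector machines and regularization is classical (Xu et al. (2009)). To our knowledge, the losses for which the decisions agree have not been characterized before.

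Section 2 sets up the models. Sections 3 and 4 treat classification and regression, and Section 5 concludes. Proofs are in the appendices.

## 2 Robust and Regularized Models

### 2.1 Preliminaries

Fix $p\in(1,\infty]$, let $1/p+1/q=1$, and fix any norm $\|\cdot\|$ on $\mathbb R^n$. Reference distributions $F_0$ have a finite $p$th moment, or bounded support if $p=\infty$. The ball $\mathcal B_p(F_0,\varepsilon)$ consists of the laws of $Z+\Delta$, where $Z\sim F_0$ and $\|\Delta\|$ has $L^p$ norm at most $\varepsilon$.

A *loss* is a nonconstant convex function $\ell:\mathbb R\to\mathbb R$ with $\inf\ell=0$, and with $\ell(u)=O(|u|^p)$ at infinity if $p<\infty$. No smoothness is assumed. Equations such as (2) and (3) are required to hold at all points of differentiability.

For $r,t\ge0$ put

$$k(r,t)=\sup_{\sigma\ge0}\{r\sigma-t\sigma^q/q\},\qquad \ell_t(u)=\sup_{v\in\mathbb R}\{\ell(u+v)-k(|v|,t)\}.$$

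For $p<\infty$ and $t>0$ we have $k(r,t)=r^p/(pt^{p-1})$. For $p=\infty$, $k(r,t)$ is $0$ if $r\le t$ and $\infty$ otherwise. With $Z\sim F_0$, $U=\beta^\top Z$ and $r=\varepsilon\|\beta\|_*$, it is known that

$$\sup_{F\in\mathcal B_p(F_0,\varepsilon)}\mathbb E^F[\ell(\beta^\top Z)]=S(U,r):=\sup_{\|V\|_p\le r}\mathbb E[\ell(U+V)]=\min_{t\ge0}\{\mathbb E[\ell_t(U)]+k(r,t)\}.\tag{4}$$

The first equality is Theorem 2 of Wu et al. (2022). The last is Wasserstein duality with multiplier $1/(pt^{p-1})$ (Blanchet and Murthy (2019, Theorem 1)), and is immediate for $p=\infty$. The minimum is attained because the expression is lower semicontinuous in $t$ and tends to infinity with $t$.

### 2.2 Classification and Regression

**Classification.** Labels $Y\in\{-1,1\}$ are not transported, so the ball can be placed on the law of $Z=-YX$ (Wu et al. (2022, Theorem 2)). A *margin loss* is a loss that is differentiable at $0$ with $\ell'(0)>0$. This is the usual calibration condition (Bartlett et al. (2006)). Write $L(\beta)=\mathbb E^{F_0}[\ell(\beta^\top Z)]$, and let $J_\varepsilon(\beta)$ be the left side of (4).

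**Definition 1.** For $\beta\ne0$, the direction $\beta/\|\beta\|_*$ is

- a *robust classifier* if $\beta$ minimizes $J_\varepsilon$;
- a *regularized classifier* if $\beta$ minimizes $L+\lambda\|\cdot\|_*$ for some $\lambda\ge0$;
- a *shrinkage classifier* if $\beta$ minimizes $L+R$ for some $R:\mathbb R^n\to\mathbb R$ such that $R(\gamma')\le R(\gamma)$ whenever $|\gamma'_j|\le|\gamma_j|$ for all $j$.

The penalty $R$ may be nonconvex and may depend on the data.

**Regression.** A *regression loss* is a loss that tends to infinity in both directions. The first coordinate of $X\in\mathbb R^n$ is the response. As in Wu et al. (2022) and Zhang et al. (2026), all coordinates are transported. For a slope $\beta\in\mathbb R^{n-1}$ put $\bar\beta=(1,-\beta)$ and

$$\mathcal V(\beta)=\min_b\mathbb E^{F_0}[\ell(\bar\beta^\top X+b)],\qquad \mathcal V_\varepsilon(\beta)=\inf_b\sup_{F\in\mathcal B_p(F_0,\varepsilon)}\mathbb E^F[\ell(\bar\beta^\top X+b)].$$

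Table 1 applies our results to common losses. Each entry follows from Theorem 3 or from substitution into (2) or (3).

**Table 1:** Orders $p\in(1,\infty]$ at which robust decisions are regularized decisions. Here $s>1$.

| Application | Loss | Orders |
|---|---|---|
| Classification | Hinge $(1+u)_+$ | all |
| | Pinball $\max\{1+u,-c(1+u)\}$, $c>0$ | all |
| | Higher-order hinge $(1+u)_+^s$ | $s,\ \infty$ |
| | Higher-order SVM $\lvert 1+u\rvert^s$ | $s$ |
| | Exponential $e^u$ | $\infty$ |
| | Distance-weighted discrimination with slack power $s$ | $s$ |
| | Logistic, Huberized hinge | none |
| Regression | Check loss | all |
| | $(\lvert u\rvert-c)_+^s$, $c\ge0$ | $s$ |
| | Huber, asymmetric square, $(\lvert u\rvert-c)_+$ with $c>0$ | none |

### 2.3 Self-similar losses

Equations (2) and (3) say that the envelopes $\ell_t$ are rescaled or shifted copies of $\ell$. Given constants $A$ and $B$, define

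$$I_c(\theta)=\int_0^\theta e^{cy}\,dy,\qquad \kappa=\frac Ap+B,\qquad t(\theta)=qI_{-q\kappa}(\theta),\qquad T=\lim_{\theta\to\infty}t(\theta).$$

Thus $T=1/\kappa$ if $\kappa>0$, and $T=\infty$ otherwise.

**Proposition 1.** *Suppose that a loss satisfies $|\ell'|^q=A\ell+(Bu+D)\ell'+C$, where $BD=0$ and $A+B\ge0$. Then for all $\theta\ge0$,*

$$\ell_{t(\theta)}(u)=e^{A\theta}\ell(e^{B\theta}u+D\theta)+CI_A(\theta).\tag{5}$$

*If $A>0$ and $\kappa>0$, then $p<\infty$ and $\ell_t\equiv\infty$ for $t>T$.*

## 3 Equivalence of Classifiers

**Theorem 1.** *Let $n\ge3$ and let $\ell$ be a margin loss. The following statements are equivalent.*

*(i) For every empirical distribution $F_0$ and every $\varepsilon>0$ for which there is exactly one robust classifier, this classifier is a limit of regularized classifiers.*

*(ii) Equation (2) holds for some constants $A,B,C$.*

*Suppose that (ii) fails, and let $\beta_0$ be any vector with $\|\beta_0\|_*=1$ and no zero coordinate. Then there are an empirical distribution with at most four distinct points and a radius $\varepsilon>0$ for which $\beta_0$ is a robust classifier but is not a limit of shrinkage classifiers. If $\|\cdot\|_*$ is strictly convex, $\beta_0$ is the only robust classifier.*

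Statement (i) is deliberately weak, which makes the necessity of (2) stronger. Under (2) much more is true. Limits are needed only for separable data, and the correspondence runs in both directions.

**Theorem 2.** *Let a margin loss satisfy (2). Let $n\ge1$, let $F_0$ be any reference distribution, and let $\mathcal D\subseteq\mathbb R^n$ be a closed convex cone. All minimizers below are over $\mathcal D$.*

*(a) For every $\varepsilon>0$,*

$$\inf_{\beta\in\mathcal D}J_\varepsilon(\beta)=\inf_{\beta\in\mathcal D}\ \inf_{\theta\ge0}\Big\{e^{A\theta}L(\beta)+CI_A(\theta)+k\big(e^{-B\theta}\varepsilon\|\beta\|_*,\,t(\theta)\big)\Big\}.$$

*(b) Every nonzero minimizer $\beta$ of $J_\varepsilon$ is a positive multiple of a minimizer of $L+\lambda\|\cdot\|_*$ for some $\lambda\ge0$, except possibly when $A>0$, $\kappa>0$ and $\beta^\top Z<0$ almost surely.*

*(c) Let $\hat\beta\ne0$ minimize $L+\lambda\|\cdot\|_*$ with $\lambda>0$. If $p=\infty$, assume $L(\hat\beta)>0$. Then $G:=AL(\hat\beta)-B\lambda\|\hat\beta\|_*+C$ is positive, and the equation $qI_{q\kappa}(\theta)=\lambda\|\hat\beta\|_*/G$ has a solution $\theta>0$. Moreover,*

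$$e^{-B\theta}\hat\beta\ \text{ minimizes } J_\varepsilon\ \text{ for }\ \varepsilon=\lambda G^{-1/q}.$$

Part (a) does not conflict with Wu et al. (2022), whose identities must hold on all feasible sets, including single points.

**Example 1. (Support vector machine)** The hinge loss satisfies (2) for every $q$, with $A=1$, $B=-1$ and $C=0$. Here $\kappa=-1/q<0$, so every robust classifier, at every order and radius, is a regularized classifier. Conversely, let $\hat\beta$ be as in (c), and let $G=L(\hat\beta)+\lambda\|\hat\beta\|_*$ be its objective value. Then

$$\frac{\hat\beta}{1-\lambda\|\hat\beta\|_*/(qG)}$$

solves the type-$p$ robust problem of radius $\lambda G^{-1/q}$. A single regularization path therefore serves all orders $p$.

### The case of monotone losses

For $m>0$ and $s\ge0$ define

$$\phi_{q,m}(s)=\frac{s^q-s^m}{q-m},\qquad \phi_{q,q}(s)=s^q\log s,\qquad \ell_{q,m}(u)=\sup_{s\ge0}\{su-\phi_{q,m}(s)\}.$$

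The functions $-\phi_{q,m}$ generate the two-parameter entropies of Sharma and Taneja (1975) and Mittal (1975).

**Theorem 3.** *A nondecreasing margin loss satisfies (2) if and only if it equals $\alpha\tilde\ell(cu)$, where $\alpha,c>0$ and $\tilde\ell$ is one of the following:*

- *the hinge loss $(1+u)_+$;*
- *$\ell_{q,m}$, with $m>0$ if $p<\infty$ and $m\ge1$ if $p=\infty$.*

*Losses of the second kind are not Lipschitz, and each satisfies (2) for at most two orders.*

Thus every Lipschitz loss gives regularization at $p=1$, but among the monotone ones only the hinge loss does so at any larger order.

**Example 2. (Classification)** Up to scaling, $m=1$ gives $(1+u)_+^p$ for $p<\infty$ and $e^u$ for $p=\infty$. For $p=\infty$ and $m>1$ one obtains $(1+u)_+^{m/(m-1)}$. For $p<\infty$ and $m=\gamma/(1+\gamma)$ with $\gamma>0$, both terms of $\phi_{q,m}$ are convex. The loss is then, up to scaling, the infimal convolution

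$$\min\{(\xi-u)^{-\gamma}+\xi^p:\ \xi\ge0,\ \xi>u\}.$$

This is distance-weighted discrimination (Marron et al. (2007)) with exponent $\gamma$ and with the slack raised to the power $p$.

## 4 Equivalence of Regression Slopes

**Theorem 4.** *Let $n\ge2$ and let $\ell$ be a regression loss. The following statements are equivalent.*

*(i) For every empirical distribution $F_0$ and every $\varepsilon>0$, each minimizer of $\mathcal V_\varepsilon$ minimizes $\mathcal V(\beta)+\lambda\|\bar\beta\|_*$ for some $\lambda\ge0$.*

*(ii) Equation (3) holds for some constants $A,C,D$.*

*If they hold, then for every reference distribution, every $\varepsilon>0$ and every $\beta$,*

$$\psi(\mathcal V_\varepsilon(\beta))=\psi(\mathcal V(\beta))+\varepsilon\|\bar\beta\|_*,\qquad \psi(v)=\int_0^v(Ay+C)^{-1/q}\,dy.\tag{6}$$

*If they fail, then for one regressor and the Euclidean norm there are a sample and a radius such that $0$ minimizes $\mathcal V$, while the unique minimizer of $\mathcal V_\varepsilon$ is nonzero.*

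In the last case, zero also minimizes $\mathcal V+R$ for every penalty $R$ that is smallest at zero.

**Example 3. (Regression)** The check loss with slopes $\alpha$ and $\alpha-1$ has $A=0$ and $C=\alpha^q(1-\alpha)+\alpha(1-\alpha)^q$. Then (6) is the identity of Zhang et al. (2026).

For a new family, take $p=2$, $A,C>0$ and $D\ne0$, and define $\ell$ by $\ell(0)=0$ and

$$2\ell'(u)=D+\operatorname{sign}(u)\sqrt{D^2+4C+4A\ell(u)}.$$

This loss resembles a check loss near zero and grows quadratically. By (6), its robust slopes minimize $\frac2A\sqrt{A\mathcal V(\beta)+C}+\varepsilon\|\bar\beta\|_*$.

## 5 Conclusion

Wasserstein DRO of order $p>1$ makes the decisions of norm regularization exactly when the loss keeps its shape under the envelope map $\ell\mapsto\ell_t$. For such losses, the radius reparametrizes the usual penalty weight. For the others, DRO can make decisions that no shrinkage penalty makes. Our counterexamples are constructed, and they do not measure the difference on typical data. We have also not treated criteria that are nonlinear in the distribution.

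## References

Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, **477**.

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, **101**, 138–156.

Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, **56**, 830–857.

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, **44**, 565–600.

Blanchet, J., Murthy, K. and Zhang, F. (2022). Optimal transport-based distributionally robust optimization: Structural properties and iterative schemes. *Mathematics of Operations Research*, **47**, 1500–1529.

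Chu, H. T. M., Lin, M. and Toh, K.-C. (2024). Wasserstein distributionally robust optimization and its tractable regularization formulations. *arXiv*:2402.03942.

Evans, L. C. (2010). *Partial Differential Equations*. Second edition. American Mathematical Society.

Gao, R., Chen, X. and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, **72**, 1177–1191.

Gao, R. and Kleywegt, A. J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, **48**, 603–655.

Ho-Nguyen, N. and Wright, S. J. (2023). Adversarial classification via distributional robustness with Wasserstein ambiguity. *Mathematical Programming*, **198**, 1411–1447.

Marron, J. S., Todd, M. J. and Ahn, J. (2007). Distance-weighted discrimination. *Journal of the American Statistical Association*, **102**, 1267–1271.

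Mittal, D. P. (1975). On some functional equations concerning entropy, directed divergence and inaccuracy. *Metrika*, **22**, 35–45.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shafiee, S., Aolaritei, L., Dörfler, F. and Kuhn, D. (2023). Nash equilibria, regularization and computation in optimal transport-based distributionally robust optimization. *arXiv*:2303.03900.

Shafieezadeh-Abadeh, S., Kuhn, D. and Esfahani, P. M. (2019). Regularization via mass transportation. *Journal of Machine Learning Research*, **20**, 1–68.

Sharma, B. D. and Taneja, I. J. (1975). Entropy of type $(\alpha,\beta)$ and other generalized measures in information theory. *Metrika*, **22**, 205–215.

Stefansson, E., Vävinggren, D. and Ribeiro, A. H. (2026). Distributionally robust linear regression through the lens of adversarial training. *arXiv*:2609.39449.

Wu, Q., Li, J. Y.-M. and Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. *arXiv*:2212.05716. Theorem numbers refer to the version of December 2022.

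Xu, H., Caramanis, C. and Mannor, S. (2009). Robustness and regularization of support vector machines. *Journal of Machine Learning Research*, **10**, 1485–1510.

Zhang, C., Mao, T. and Wang, R. (2026). Wasserstein distributionally robust quantile regression. *arXiv*:2603.14991.

## A Proofs of Section 2

Let $f$ be the convex conjugate of $\ell$, so that $f(0)=0$. Let $\Sigma$ be the set of values of $\ell'$ at points of differentiability. Then $\ell(u)=\sup_s\{su-f(s)\}$, where $s$ may range over $\mathbb R$ or over $\Sigma$. Since $\sup_v\{sv-k(|v|,t)\}=t|s|^q/q$, either range gives

$$\ell_t(u)=\sup_s\{su-f(s)+t|s|^q/q\}.\tag{7}$$

In particular, $\ell_t(u)$ is convex in $u$, and is nondecreasing and left-continuous in $t$.

### A.1 Proof of Proposition 1

Put $a=A+B$, so that $qa=A+q\kappa$, and let

$$H(x,s)=|s|^q-(Bx+D)s-A\ell(x)-C.$$

Taking one-sided limits gives $H(x,\ell'_\pm(x))=0$ for all $x$. Since $H$ is convex in $s$, Fenchel's equality gives

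$$H(x,s)=|s|^q+Af(s)-asx-Ds-C\le0\qquad\text{for } s\in\partial\ell(x).\tag{8}$$

*Step 1: if $a>0$ and $\sigma\in\Sigma$, then $c\sigma\in\Sigma$ for all $c\ge1$.* The case $\sigma=0$ is trivial. Replacing $\ell(u)$ by $\ell(-u)$ and $D$ by $-D$ if necessary, we may assume $\sigma>0$.

Suppose that $0<s_-:=\ell'_-(x_0)<\ell'_+(x_0)$ at some $x_0$. The convex function $H(x_0,\cdot)$ vanishes at both one-sided derivatives, so it is nonnegative on $(-\infty,s_-]$. For points of differentiability $x\uparrow x_0$ we obtain

$$0=H(x,\ell'(x))=H(x_0,\ell'(x))+(x_0-x)(as_-+o(1))>0,$$

a contradiction. Hence $\ell$ is continuously differentiable wherever $\ell'_->0$.

Moreover, $\ell'$ is unbounded above. If it had a finite limit $s_\infty>0$, then $A\ell(x)+Bx\ell'(x)\sim as_\infty x$ as $x\to\infty$, while the other terms of the equation would stay bounded. The intermediate value theorem now proves the claim.

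*Step 2: proof of (5).* Let $w_\theta$ be the right side of (5). With $\sigma=e^{-a\theta}s$, its conjugate is

$$w_\theta^*(s)=e^{A\theta}\big(f(\sigma)-D\theta\sigma\big)-CI_A(\theta).$$

For $s\in\Sigma$ put $\Lambda_s(\theta)=w_\theta^*(s)+t(\theta)|s|^q/q$, so that $\Lambda_s(0)=f(s)$.

If $as\ne0$, then $\sigma$ is interior to the domain of $f$ for $\theta>0$. Thus $\Lambda_s$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Using $BD=0$, we find for almost every $\theta$ that

$$\Lambda_s'(\theta)=e^{A\theta}\big(|\sigma|^q+Af(\sigma)-a\sigma f'(\sigma)-D\sigma-C\big)=e^{A\theta}H(f'(\sigma),\sigma).$$

This is nonpositive by (8), and it is zero when $\sigma\in\Sigma$. If $as=0$, then $\sigma=s$, the term with $f'$ is absent, and $\Lambda_s'=0$.

Therefore $w_\theta^*(s)\le f(s)-t(\theta)|s|^q/q$ on $\Sigma$, and (7) gives $\ell_{t(\theta)}\le w_\theta$. By Step 1, the inequality for $w_\theta^*$ is an equality for $s\in e^{a\theta}\Sigma$. These are the slopes of the tangents to $w_\theta$, so $w_\theta\le\ell_{t(\theta)}$.

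*Step 3: blow-up.* Let $A,\kappa>0$, so that $qa>A>0$. Fix $\sigma\in\Sigma\setminus\{0\}$, put $s=e^{a\theta}\sigma$, and let $\theta\to\infty$. Then

$$f(s)-t(\theta)|s|^q/q=w_\theta^*(s)=O(\theta e^{A\theta})=o(|s|^q).$$

For $t>T$, (7) gives $\ell_t(u)\ge su+(t-T)|s|^q/q-o(|s|^q)$. Hence $\ell_t(0)=\infty$, which is impossible for $p=\infty$. So $q>1$, and the same bound gives $\ell_t\equiv\infty$. □

### A.2 Auxiliary lemmas

**Lemma 1.** *For small $t$, the function $\ell_t$ is finite. Whenever $\ell_t$ is finite, its one-sided derivatives at $u$ attain the supremum over $\mathbb R$ in (7). As $t\downarrow0$, $\ell_t\to\ell$ locally uniformly. If $\ell$ is differentiable at $u$, then all subgradients of $\ell_t$ at $u$ tend to $\ell'(u)$, and*

$$\ell_t(u)=\ell(u)+t|\ell'(u)|^q/q+o(t).$$

*Proof.* Finiteness follows from the growth condition. If $\ell_t$ is finite, the lower semicontinuous function $f-t|\cdot|^q/q$ has a finite conjugate and is therefore superlinear. So (7) has a maximizer $s_t$, and every maximizer is a subgradient of $\ell_t$ at $u$. Thus the derivative is a maximizer wherever it exists. One-sided limits of derivatives are maximizers by lower semicontinuity.

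The bounds $0\le\ell_t\le\ell_{t_0}$ for $t\le t_0$ keep $s_t$ bounded, and $0\le\ell_t(u)-\ell(u)\le t|s_t|^q/q$. This gives pointwise convergence. Local uniform convergence and the convergence of subgradients follow from Rockafellar (1970, Theorems 10.8 and 24.5). Taking $s=\ell'(u)$ in (7) gives the matching lower bound in the expansion. □

Let $h$ be convex and $g\in\partial h(U)$. A *splitting* of $g$ is a random variable $\tilde g\in\{h'_-(U),h'_+(U)\}$, obtained by independent randomization, whose conditional mean given the data is $g$.

**Lemma 2.** *Let $t>0$, let $\ell_t$ be finite, and let $U\in L^p$. Let $\tilde g\in L^q\setminus\{0\}$ be almost surely a one-sided derivative of $\ell_t$ at $U$, and put $r=t\|\tilde g\|_q^{q-1}$. Then for all $U'\in L^p$ and $r'\ge0$,*

$$S(U',r')-S(U,r)\ge\mathbb E[\tilde g(U'-U)]+(r'-r)\|\tilde g\|_q.$$

*Proof.* Choose $V$ with $\|V\|_p\le r'$ and $\mathbb E[\tilde gV]=r'\|\tilde g\|_q$. Fenchel's inequality gives

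$$S(U',r')\ge\mathbb E[\tilde gU'-f(\tilde g)]+r'\|\tilde g\|_q.$$

The choice of $r$ gives $k(r,t)=r\|\tilde g\|_q-t\|\tilde g\|_q^q/q$. By (4) and Lemma 1,

$$S(U,r)\le\mathbb E[\ell_t(U)]+k(r,t)=\mathbb E[\tilde gU-f(\tilde g)]+r\|\tilde g\|_q.$$

Here $f(\tilde g)$ is integrable, since $-\ell(0)\le f(\tilde g)\le\tilde gU+t|\tilde g|^q/q$. Subtracting proves the claim. □

**Lemma 3.** *Suppose that, along a sequence $t\downarrow0$, we have $\ell_t(u)=\alpha_t\ell(c_tu+b_t)+d_t$ for all $u$, with $\alpha_t,c_t>0$.*

*(a) If $\ell$ is a margin loss and $b_t=0$, then (2) holds.*

*(b) If $\ell$ is a regression loss and $c_t=1$, then (3) holds.*

*Proof.* We first show that $(\alpha_t,c_t,b_t,d_t)\to(1,1,0,0)$.

In case (a), Lemma 1 at $u=0$ gives $\alpha_tc_t\to1$. Choose $u<0$ such that $\ell$ is not affine on $[u/2,0]$. The function $c\mapsto(\ell(cu)-\ell(0))/c$ is nondecreasing, and it is strictly increasing for $c\ge1/2$. Its value at $c_t$ is $(\ell_t(u)-\ell_t(0))/(\alpha_tc_t)$, which tends to its value at $1$. Hence $c_t\to1$, and then $\alpha_t\to1$ and $d_t\to0$.

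In case (b), $d_t=\min\ell_t\to0$. The compact interval $\arg\min\ell$, shifted by $-b_t$, equals $\arg\min\ell_t$ and so lies in $\{\ell\le d_t\}$. Hence $b_t\to0$. Evaluating at a point where $\ell>0$ gives $\alpha_t\to1$.

Now let $\eta_t$ be the maximum norm of $(t/q,\alpha_t-1,c_t-1,b_t,d_t)$. Along a subsequence, this vector divided by $\eta_t$ tends to some $(\tau,A,B,D,C)\ne0$. At each point of differentiability, expand $(\ell_t(u)-\ell(u))/\eta_t$ by Lemma 1 and by the hypothesis. This gives

$$\tau|\ell'(u)|^q=A\ell(u)+(Bu+D)\ell'(u)+C,$$

with $D=0$ in case (a) and $B=0$ in case (b). It remains to exclude $\tau=0$.

In case (a), $\tau=0$ gives $C=-A\ell(0)$. Dividing by $u$ and letting $u\to0$ gives $A+B=0$. So $A\ne0$ and $u\ell'(u)=\ell(u)-\ell(0)$. Then $\ell$ is affine on $(-\infty,0]$ with slope $\ell'(0)>0$, which contradicts $\ell\ge0$.

In case (b), $\tau=0$ gives a nontrivial relation $A\ell+D\ell'+C=0$. Every locally Lipschitz solution of such a relation is monotone, and a regression loss is not. □

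## B Proofs of Section 3

Let a margin loss satisfy (2). We record three facts.

First, $a=A+B\ge0$. Indeed, as $u\downarrow0$,

$$0\le\ell'(u)^q-\ell'(0)^q=u\big(a\ell'(0)+o(1)\big).$$

So Proposition 1 applies.

Second, if $\ell$ is nondecreasing, then $C=0$. Indeed $0\le|u|\ell'(u)/2\le\ell(u/2)-\ell(u)$ for $u<0$, so $\ell$, $\ell'$ and $u\ell'$ all vanish at $-\infty$.

Third, $C\ge0$ in all cases. If $\ell$ is not nondecreasing, it has a minimizer $x$, and (8) gives $-C=H(x,0)\le0$.

### B.1 Proof of Theorem 2

(a) For $t=t(\theta)$ and $\beta'=e^{B\theta}\beta$, equation (5) gives

$$\mathbb E[\ell_t(\beta^\top Z)]+k(\varepsilon\|\beta\|_*,t)=e^{A\theta}L(\beta')+CI_A(\theta)+k(e^{-B\theta}\varepsilon\|\beta'\|_*,t).\tag{9}$$

The map $\beta\mapsto\beta'$ is a bijection of $\mathcal D$. By (4), it suffices to show that values $t\ge T$ can be omitted when $\kappa>0$.

If $A\le0$, then $C=\ell'(0)^q+|A|\ell(0)$. For $t\ge T$ this gives $\ell_t\ge CI_A(\infty)>\ell(0)=J_\varepsilon(0)$, so such $t$ are strictly suboptimal.

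If $A>0$, then $\ell_t\equiv\infty$ for $t>T$. The value at $t=T$ is the limit of the values at $t<T$, by monotone convergence.

(b) Let $t$ attain the minimum in (4) at $\beta$. Then $(\beta,t)$ jointly minimizes the left side of (9).

If $t<T$, then $\beta'$ minimizes $L$ on $\{\gamma\in\mathcal D:\|\gamma\|_*\le\|\beta'\|_*\}$, because $k$ is nondecreasing in its first argument. The origin is a Slater point, so a multiplier $\lambda\ge0$ exists.

Otherwise $A,\kappa>0$ and $t=T$, by the proof of (a). For $u\ge0$,

$$\ell_{t(\theta)}(u)\ge\ell_{t(\theta)}(0)=\ell(0)+\ell'(0)^qI_A(\theta)\to\infty\quad\text{as }\theta\to\infty.$$

Thus $\ell_T=\infty$ on $[0,\infty)$, which forces $\beta^\top Z<0$ almost surely.

(c) Put $U=\hat\beta^\top Z$. The optimality condition provides a measurable $g\in\partial\ell(U)$, which lies in $L^q$ by the growth condition, such that $\hat\beta$ minimizes

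$$\gamma\mapsto\mathbb E[g\,\gamma^\top Z]+\lambda\|\gamma\|_*\tag{10}$$

on $\mathcal D$. By homogeneity the minimum is zero, and it is attained at every positive multiple of $\hat\beta$. In particular $\mathbb E[gU]=-\lambda\|\hat\beta\|_*\ne0$. Let $\tilde g$ be a splitting of $g$. Equation (2) holds for one-sided derivatives, so

$$0<\|\tilde g\|_q^q=AL(\hat\beta)+B\,\mathbb E[gU]+C=G.$$

The function $qI_{q\kappa}$ increases from $0$ to $\infty$ if $\kappa\ge0$, and to $1/|\kappa|$ if $\kappa<0$. In the latter case $A=qa-q\kappa>0$, and

$$G+\kappa\lambda\|\hat\beta\|_*=AL(\hat\beta)+C+A\lambda\|\hat\beta\|_*/p>0.$$

So the required $\theta$ exists in both cases.

Put $t=t(\theta)$ and $\beta=e^{-B\theta}\hat\beta$. By (5), $e^{a\theta}\tilde g$ is a one-sided derivative of $\ell_t$ at $\beta^\top Z$. Since $qI_{q\kappa}(\theta)=te^{q\kappa\theta}$ and $q\kappa=(q-1)a+B$, the equation for $\theta$ reads

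$$\varepsilon\|\beta\|_*=t\|e^{a\theta}\tilde g\|_q^{q-1}.$$

Also $\varepsilon\|\tilde g\|_q=\lambda$. By Lemma 2, $J_\varepsilon(\gamma)-J_\varepsilon(\beta)$ is at least $e^{a\theta}$ times the value of (10) at $\gamma$. That value is nonnegative on $\mathcal D$. □

### B.2 Proof of Theorem 1

**Sufficiency of (ii).** By the proof of Theorem 2(b), only the case $A,\kappa>0$ and $t=T$ remains. In this case $p<\infty$. For $t\le T$ put

$$M_t(\gamma)=\mathbb E[\ell_t(\gamma^\top Z)]+k(\varepsilon\|\gamma\|_*,T).$$

Then $M_t\uparrow M_T\ge J_\varepsilon$ and $\min M_T=\min J_\varepsilon$.

For $t<T$, the function $M_t$ is continuous and coercive. Its minimizers $\beta_t$ satisfy $M_t(\beta_t)\le\min J_\varepsilon$, so they stay bounded. Let $\beta_*$ be a limit point as $t\uparrow T$. Monotonicity gives $M_{t'}(\beta_*)\le\min J_\varepsilon$ for each $t'<T$, and hence $M_T(\beta_*)\le\min J_\varepsilon$.

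Thus $\beta_*$ minimizes $J_\varepsilon$, and $\beta_*\ne0$ because $M_T(0)=\infty$. Its direction is therefore the robust classifier. As in Theorem 2(b), the direction of each nonzero $\beta_t$ is a regularized classifier. This proves (i).

**Necessity and the last assertions.** Suppose that (2) fails. Fix $\beta_0$ with $\|\beta_0\|_*=1$, and a vector $z_0$ with $\|z_0\|=1=\beta_0^\top z_0$.

*Step 1: three scores that no rescaling can match.* Put $s_0=\ell'(0)$. Choose points of differentiability $-\Delta<-\delta<0$ with $\ell'(-\Delta)<s_0/4$ and $\ell'(-\delta)>s_0/2$. For small $t$, the subgradients of $h=\ell_t$ at these points satisfy the same inequalities. Its subgradients on $[-\Delta,0]$ are bounded uniformly in small $t$.

For $g\in\partial h(u)$, let $\mu(u,g)$ be the $q$th absolute moment of a splitting of $g$, and put

$$\chi(u,g)=gu+t\mu(u,g).$$

Take $t$ small enough that $\chi(u,g)<0$ whenever $u\in[-\Delta,-\delta]$ and $g\ge s_0/4$. By Lemma 3(a), we may also assume that $h$ is not of the form $\alpha\ell(c\,\cdot)+d$ with $\alpha,c>0$.

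Choose three pairs with $g_i\in\partial h(u_i)$ as follows.

1. Let $u_1=0$ and $g_1=h'_+(0)>s_0/2$. Put $\rho=s_0/g_1$.
2. Choose $g_2\in(s_0/4,s_0/2)$ such that $\rho g_2$ is a subgradient of $\ell$ at no more than one point. This excludes only countably many values. Take $u_2\in(-\Delta,-\delta)$ with $g_2\in\partial h(u_2)$.
3. At most one $c>0$ satisfies $\rho g_2\in\partial\ell(cu_2)$. Call it $c_0$, and put $c_0=1$ if there is none. Since $\rho h-\ell(c_0\,\cdot)/c_0$ is not constant, there is a common point of differentiability $u_3$ with $\rho h'(u_3)\ne\ell'(c_0u_3)$. Put $g_3=h'(u_3)$.

These choices ensure the following:

$$\text{if } c\ge0 \text{ and } \gamma_i\in\partial\ell(cu_i)\text{ for } i\le3,\text{ then } (\gamma_1,\gamma_2,\gamma_3)\notin\mathbb R\,(g_1,g_2,g_3).\tag{11}$$

Indeed, $\gamma_1=s_0$ forces the factor of proportionality to be $\rho$. For $c=0$ this contradicts $g_2<g_1$. For $c>0$, the second coordinate forces $c=c_0$, and then the third fails.

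*Step 2: balancing.* For $u>0$, the function $uh'_+(u)+th'_+(u)^q$ increases to infinity. The values $\chi(u,g)$ with $g\in\partial h(u)$ fill its jumps, so $\chi$ takes every sufficiently large value. Write $\chi_i=\chi(u_i,g_i)$. Since $\chi_2<0$, there are a positive integer $N_2$ and a pair $(u_4,g_4)$ with $u_4>0$ such that

$$\chi_1+N_2\chi_2+\chi_3+\chi_4=0.$$

Give the four pairs the weights $\pi=(1,N_2,1,1)/(N_2+3)$, and let $\tilde g$ be the resulting splitting. Then $\sum_i\pi_ig_iu_i=-t\|\tilde g\|_q^q$. Set $\varepsilon=t\|\tilde g\|_q^{q-1}$.

*Step 3: the data.* Since $n\ge3$, there are linearly independent vectors $w_2,w_3$ orthogonal to $\beta_0$. Define $P:\mathbb R^4\to\mathbb R^n$, and vectors $v_i$ orthogonal to $\beta_0$, by

$$P\gamma=(g_1\gamma_2-g_2\gamma_1)w_2+(g_1\gamma_3-g_3\gamma_1)w_3=\sum_i\pi_i\gamma_iv_i.$$

For $M>0$, let $F_0$ put mass $\pi_i$ on $z_i=u_iz_0+Mv_i$. Then $\beta_0^\top z_i=u_i$. Since $Pg=0$, we have $\mathbb E[\tilde gZ]=-\varepsilon\|\tilde g\|_qz_0$. Lemma 2 gives

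$$J_\varepsilon(\beta)-J_\varepsilon(\beta_0)\ge\varepsilon\|\tilde g\|_q\big(\|\beta\|_*-\beta^\top z_0\big)\ge0.$$

So $\beta_0$ is a robust classifier for every $M$. It is the only one if $z_0$ exposes $\beta_0$ in the dual unit ball, which is automatic when $\|\cdot\|_*$ is strictly convex.

*Step 4: a condition on limits of penalized classifiers.* Suppose that $\beta_l/\|\beta_l\|_*\to\beta_0$, where the $\beta_l$ are either all regularized minimizers or all shrinkage minimizers. In the second case, assume that $\beta_0$ has no zero coordinate. In both cases

$$\pi_4s_0\,\beta_l^\top z_4\le L(\beta_l)\le L(0)=\ell(0).$$

Along a subsequence, therefore, $\beta_l\to c\beta_0$ with $0\le c\le\bar c:=\ell(0)/(\pi_4s_0u_4)$. We claim that some $\xi\in\partial L(c\beta_0)$ satisfies

$$\|\xi\|\le K|\beta_0^\top\xi|,\tag{12}$$

where $K$ depends only on $\beta_0$ and the norm.

A regularized minimizer has a subgradient $\xi_l\in\partial L(\beta_l)$ with $\|\xi_l\|=-\beta_l^\top\xi_l/\|\beta_l\|_*$. Passing to a limit gives (12) with $K=1$.

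A shrinkage minimizer minimizes $L$ on the box $\{\beta:|\beta_j|\le|\beta_{l,j}|\text{ for all }j\}$. So it has a subgradient with $\xi_{l,j}\beta_{l,j}\le0$ for all $j$. A limit $\xi$ then satisfies $|\beta_0^\top\xi|=\sum_j|\beta_{0,j}||\xi_j|$. The right side is a norm of $\xi$, which gives (12).

*Step 5: the contradiction.* The set

$$\Gamma=\{\gamma\in\mathbb R^4:\text{ for some } c\in[0,\bar c],\ \gamma_i\in\partial\ell(cu_i)\text{ for all } i\}$$

is compact and does not depend on $M$. By (11), $P$ does not vanish on $\Gamma$. Every $\xi\in\partial L(c\beta_0)$ with $0\le c\le\bar c$ has the form

$$\xi=\Big(\sum_i\pi_i\gamma_iu_i\Big)z_0+MP\gamma,\qquad\gamma\in\Gamma.$$

As $M\to\infty$, $|\beta_0^\top\xi|$ stays bounded while $\|\xi\|\to\infty$, uniformly on $\Gamma$. So (12) is impossible for large $M$.

This proves the assertion about shrinkage classifiers. To refute (i), take $\beta_0$ to be an exposed point of the dual unit ball, and take $z_0$ to expose it. □

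### B.3 Proof of Theorem 3

Let $\ell$ be nondecreasing and satisfy (2). Then $C=0$, $A=\ell'(0)^q/\ell(0)>0$, and $\inf\Sigma=0$.

*The case $a=0$.* Equality in (8) gives $f(s)=-s^q/A$ on $\Sigma$. So $\ell(u)=\sup_{s\in\Sigma}\{su+s^q/A\}$, and $\bar s=\sup\Sigma$ is finite. The expression is convex in $s$, so only the endpoints $0$ and $\bar s$ matter. Thus $\ell(u)=(\bar su+\bar s^q/A)_+$, a rescaled hinge loss.

*The case $a>0$.* Put $m=A/a$. By Step 1 in Appendix A.1, the set $\Sigma\cap(0,\infty)$ is a half-line. By (8),

$$sf'(s)-mf(s)\ge s^q/a\quad\text{for almost every } s>0,$$

with equality on that half-line. Let $\phi$ be the solution on $(0,\infty)$ of $s\phi'-m\phi=s^q/a$ that agrees with $f$ on the half-line. Then $s^{-m}(f-\phi)$ is nondecreasing and eventually zero, so $f\le\phi$.

The function $\phi$ equals $\phi_{q,m}/a$ plus a multiple of $s^m$. It therefore extends continuously by $\phi(0)=0=f(0)$. Since $\phi\ge f$ with equality on $\Sigma$, we get $\ell(u)=\sup_{s\ge0}\{su-\phi(s)\}$.

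Now $\phi$ takes a negative value because $\ell(0)>0$. It is eventually positive because $f$ is superlinear. So it has a zero $s_1>0$. Uniqueness for the linear equation gives $\phi(s)=s_1^q\phi_{q,m}(s/s_1)/a$, and hence

$$\ell(u)=\frac{s_1^q}{a}\,\ell_{q,m}(as_1^{1-q}u).$$

If $q=1$, superlinearity requires $m\ge1$.

*The converse.* The hinge loss was checked in Example 1, and rescaling preserves the form of (2). For the stated values of $m$, the function $\ell_{q,m}$ is finite and nondecreasing, has infimum zero, and meets the growth condition. It is a margin loss because $\phi_{q,m}$ has a unique minimizer, which is positive.

At a point of differentiability, the maximizer in the definition of $\ell=\ell_{q,m}$ is $s=\ell'(u)$. If $s>0$, then $u=\phi'_{q,m}(s)$ and $\phi_{q,m}(s)=su-\ell(u)$. The identity $s\phi'_{q,m}-m\phi_{q,m}=s^q$ becomes

$$\ell'(u)^q=m\ell(u)+(1-m)u\ell'(u).$$

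If $s=0$, both sides vanish. So (2) holds.

Finally, this equation has $a=1$, so $\Sigma$ is unbounded and the loss is not Lipschitz. For large $s$, its conjugate is a rescaling of $\phi_{q,m}$. This determines the unordered pair $\{q,m\}$, and leaves at most two possible orders. □

## C Proof of Theorem 4

Write $\nu(\beta)=\|\bar\beta\|_*$.

**Sufficiency and (6).** Assume (3). On at least one of the two tails, $D\ell'\le0$ while $\ell\to\infty$. This forces $A\ge0$, so Proposition 1 applies with $B=0$ and $\kappa=A/p$.

At a minimizer of $\ell$, (8) gives $C\ge0$. If $\kappa=0$, then $CI_A(\theta)=\min\ell_{t(\theta)}\to\infty$ by (7), because $\Sigma$ contains both signs. Hence $C>0$ when $A=0$ or $p=\infty$. In all cases $\psi$ is finite, increasing and concave.

Put $r=\varepsilon\nu(\beta)$. The intercept absorbs the shift $D\theta$ in (5). Values $t\ge T$ can be omitted as in Theorem 2(a). So (4) gives

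$$\mathcal V_\varepsilon=\inf_{\theta\ge0}\{e^{A\theta}\mathcal V+CI_A(\theta)+k(r,t(\theta))\}.$$

There are three cases.

- If $A=0$, then $t=q\theta$ and $\mathcal V_\varepsilon=\mathcal V+C^{1/q}r$.
- If $A>0$ and $p=\infty$, then $\theta=r$ is optimal, and $A\mathcal V_\varepsilon+C=(A\mathcal V+C)e^{Ar}$.
- If $A>0$ and $p<\infty$, put $y=\kappa t(\theta)$. Then $e^{A\theta}=(1-y)^{1-p}$, and

$$A\mathcal V_\varepsilon+C=\inf_{0<y<1}\big\{(A\mathcal V+C)(1-y)^{1-p}+(\kappa r)^py^{1-p}\big\}=\big((A\mathcal V+C)^{1/p}+\kappa r\big)^p.$$

Each of these is (6).

A minimizer $\beta$ of $\mathcal V_\varepsilon$ thus minimizes $\psi(\mathcal V)+\varepsilon\nu$. Put $\lambda=\varepsilon(A\mathcal V(\beta)+C)^{1/q}$. If $\lambda>0$, bounding $\psi$ above by its tangent at $\mathcal V(\beta)$ shows that $\beta$ minimizes $\mathcal V+\lambda\nu$. If $\lambda=0$, then $\mathcal V(\beta)=0$ and the same conclusion holds.

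**Necessity.** Suppose that (3) fails. By Lemma 3(b), some finite $h=\ell_t$ with $t>0$ is not of the form $\alpha\ell(\cdot+b)+d$ with $\alpha>0$.

*Step 1: residuals that no shift can match.* To each pair $(u,g)$ with $g\in\partial h(u)$, attach the closed set

$$\{(\rho,b)\in\mathbb R^2:\rho g\in\partial\ell(u+b)\}.$$

Take two pairs with $g_1<0<g_2$ such that $u_2-u_1$ exceeds the length of $\arg\min\ell$. On the intersection of their sets, monotonicity of $\partial\ell$ gives $\rho\ge0$, and the length condition excludes $\rho=0$. Hence $\arg\min\ell\subseteq[u_1+b,u_2+b]$. This bounds $b$ and then $\rho$, so the intersection is compact.

A point common to all the sets would make $\rho h-\ell(\cdot+b)$ constant, which is excluded. By compactness, finitely many pairs $(u_i,g_i)$, $i\le N$, already have sets with empty intersection. The range of $\partial h$ contains a neighbourhood of zero, so by adding pairs we may assume $\sum_ig_i=0$.

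For $v\in\mathbb R^N$, let $Q(v)=\min_bN^{-1}\sum_i\ell(v_i+b)$. This is a finite convex function. For an optimal $b$ at $u=(u_i)$,

$$\partial Q(u)=\Big\{\gamma/N:\ \gamma_i\in\partial\ell(u_i+b),\ \sum_i\gamma_i=0\Big\}.$$

This compact convex set does not meet the line $\mathbb Rg$. So there is $\omega\in\mathbb R^N$ with

$$\omega^\top g=0\qquad\text{and}\qquad\omega^\top\gamma<0\ \text{ for all }\gamma\in\partial Q(u).$$

The vector $\omega$ is not constant, because the coordinates of each such $\gamma$ sum to zero.

*Step 2: the data.* Give the pairs equal weights, and let $\tilde g$ be a splitting. For $\beta_0,w\in\mathbb R^{n-1}$ and $\zeta\in\partial\nu(\beta_0)$, define the radius, regressors and responses by

$$\varepsilon=\frac{t\|\tilde g\|_q^{q-1}}{\nu(\beta_0)},\qquad x_i=\frac{N\varepsilon\|\tilde g\|_q}{\sum_jg_j^2}\,g_i\zeta+\omega_iw,\qquad y_i=u_i+\beta_0^\top x_i.\tag{13}$$

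The residuals at $(\beta,b)$ are $u_i+b-(\beta-\beta_0)^\top x_i$. We have $\sum_ig_i=0$ and $N^{-1}\sum_ig_ix_i=\varepsilon\|\tilde g\|_q\zeta$. Lemma 2 shows that $b=0$ is an optimal robust intercept at $\beta_0$, and that

$$\mathcal V_\varepsilon(\beta)-\mathcal V_\varepsilon(\beta_0)\ge\varepsilon\|\tilde g\|_q\big(\nu(\beta)-\nu(\beta_0)-\zeta^\top(\beta-\beta_0)\big)\ge0.$$

So $\beta_0$ minimizes $\mathcal V_\varepsilon$. It is the only minimizer if $\nu$ is strictly convex.

*Step 3: failure of (i).* Choose $\beta_0$ with $\nu(\beta_0)>\nu(0)$, and choose $w$ with $\beta_0^\top w$ large. The right derivative of $\eta\mapsto\mathcal V((1-\eta)\beta_0)$ at zero is

$$\max_{\gamma\in\partial Q(u)}\sum_i\gamma_i\,\beta_0^\top x_i<0.$$

By convexity, $\nu((1-\eta)\beta_0)<\nu(\beta_0)$ for $0<\eta\le1$. Shrinking $\beta_0$ slightly therefore lowers both $\mathcal V$ and $\nu$. Hence $\beta_0$ does not minimize $\mathcal V+\lambda\nu$ for any $\lambda\ge0$.

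*Step 4: the last assertion.* Let $n=2$ and $\nu(\beta)=\sqrt{1+\beta^2}$. Take $w=1$ in (13), and let $\beta_0$ range over $[0,\infty)$. The data vectors are

$$x=\frac{c\beta_0}{1+\beta_0^2}\,g+\omega,\qquad y=u+\beta_0x,$$

where $c>0$ does not depend on $\beta_0$. The unique robust slope is $\beta_0$.

Consider the interval

$$\mathcal I(\beta_0)=\{\gamma^\top x:\gamma\in\partial Q(y)\}=-\partial\mathcal V(0).$$

At $\beta_0=0$ it lies in $(-\infty,0)$. As $\beta_0\to\infty$ we have $y=\beta_0\omega+O(1)$, so $Q(y)\to\infty$ because $\omega$ is not constant. The subgradient inequality $\beta_0\gamma^\top x\ge Q(y)-Q(u)$ then shows that $\mathcal I(\beta_0)\subset(0,\infty)$ for large $\beta_0$.

By upper semicontinuity of $\partial Q$, the sets of $\beta_0$ on which $\mathcal I$ is entirely negative or entirely positive are open in $[0,\infty)$. They are disjoint and nonempty, so some $\beta_0>0$ belongs to neither. For this value $0\in\partial\mathcal V(0)$. Thus zero minimizes $\mathcal V$, while the unique robust slope is $\beta_0\ne0$. □
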